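\documentclass[aps,a4paper,nofootinbib]{revtex4}
\usepackage{amssymb,amsmath,amsthm,bm}

\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kmin}{k_\text{min}}
\newcommand{\qea}{q_\text{\tiny EA}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A long range spin glass in a strong field phase separates at low temperature
when the sample average is conditioned on the overlap (although it is a paramagnet)}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We ask what is measured when the data of many spin glass samples are pooled and then
conditioned on the overlap $q$ of two real replicas, as has been proposed for locating the
de Almeida-Thouless line. This differs from constraining two replicas in a typical sample,
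because the conditioning also acts on the couplings.

We first consider two mean-field models: the Viana-Bray model at low temperature in a
strong field, and the spherical Sherrington-Kirkpatrick model at $T<1$ in a weak random
field. In both, the averaged distribution $P(q)$ has no convex rate function.

We then prove that the conditioning produces a first order transition in finite dimension.
We take the diluted long range spin glass on an open chain of $L$ sites, with any exponent
$1<\rho<2$, at low temperature and in a field that is large enough given the temperature.
The model is paramagnetic. Yet, conditionally on $q$, the sites where the replicas differ
form a single interval, up to a small fraction of $L$. On almost the whole range of $q$ the
conditioned susceptibility is close to $(4L/\pi^2)\cos^2(\pi q/2)$, and the rate function
of $P(q)$ is exactly linear. The effect is due to rare samples. It persists when the mean
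degree is less than one, where a typical sample has no transition in $q$ at all.
\end{abstract}

\maketitle

\section{Introduction}

Simulations of spin glasses in a field are affected by a long tail of the overlap
distribution at small overlaps. Parisi and Ricci-Tersenghi \cite{PR} observed, on the
de Almeida-Thouless (dAT) line of a Bethe lattice, that this tail is exponential and comes
from rare samples. They pointed out that the replica computation of the tail \cite{FPV}
(see also \cite{BFM}) describes typical samples, and they asked for a theory of the
average. Conditioning on the overlap was later used to separate typical from atypical
measurements \cite{Janus}.

Dilucca, Leuzzi, Parisi, Ricci-Tersenghi and Ruiz-Lorenzo \cite{source} turned the tail
into a tool. In mean-field theory they found that two replicas of a paramagnet enter a spin
glass phase when their overlap is forced below a value $p_d^*$. In the diluted long range
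chain of Ref.~\cite{LPRR} they measured a susceptibility $\chi(q)$ conditioned on the
overlap. They found that $\chi(q)/L^{\rho-1}$ grows with $L$ below a value $q_c$ and
decreases above it, and they identified $q_c$ with $p_d^*$.

These two calculations refer to different ensembles. Let $P_J(q)$ be the overlap
distribution in the sample $J$. The replica computation describes
$\E\langle\,\cdot\,|q\rangle_J$, where all samples have the same weight. The numerical
estimator is a ratio of two sums over all the measurements. As the number of samples grows,
it converges to
\begin{equation}
\E[\,\cdot\,|q]=\frac{\E\big[P_J(q)\,\langle\,\cdot\,|q\rangle_J\big]}{\E\,P_J(q)}\,.
\label{eq:pooled}
\end{equation}
We call this the \emph{pooled} ensemble. Can it have a transition of its own, which no
typical sample has? If so, what does the system look like below it?

We show that it can, and that the transition is a phase separation. In the model simulated
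in Ref.~\cite{source}, taken with open ends, at low temperature and in a sufficiently
strong field, the disagreements between the two replicas condense into one macroscopic
droplet. Then $\chi(q)/L^{\rho-1}$ diverges at small overlaps and vanishes at typical ones,
as in the simulations. This happens even on a graph that does not percolate, where there is
no spin glass phase and no $p_d^*$. Our theorem does not cover the weak fields used in the
simulations.

The recent rigorous work on long range spin glasses concerns typical overlaps. For Gaussian
couplings and fields, Franz \cite{Franz} and Franz, Parisi and Ricci-Tersenghi \cite{FPR}
proved that the overlap of a large window follows the overlap of the whole system, and that
replica symmetry is broken at low temperature. In our setting the conditioning makes
windows take opposite extreme overlaps. Without disorder, condensation of a
one-dimensional lattice gas was proved by Johansson \cite{Johansson}, and the formation of
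a single droplet in the long range ferromagnet, for $3-\log_2 3<\rho<2$, by Cassandro,
Merola and Picco \cite{CMP}. We take from Johansson the idea of rearranging dense and dilute
intervals at fixed particle number, and from Fr\"ohlich and Spencer \cite{FS} that of a
merging rule that depends on the scale. Two difficulties are new. The gas of disagreements
has two species, and only unlike particles attract. Moreover, the normalization of the
Gibbs measure produces many-body interactions that are not explicit.

In Section~\ref{sec:MF} we average over the samples and exhibit the instability in two
mean-field models, one of them in a weak field. In Section~\ref{sec:1d} we prove phase
separation in the chain.

\section{The averaged overlap distribution in solvable mean-field models}
\label{sec:MF}

\subsection{The gas of disagreements}

Consider $L$ Ising spins at inverse temperature $\beta=1/T$, with
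\begin{equation}
\mathcal H(\bm s)=-\sum_{i<j}J_{ij}s_is_j-h\sum_i s_i\,,\qquad h\ge0\,.
\end{equation}
The couplings are independent. Each $J_{ij}$ takes the values $\pm1$ with probability
$p_{ij}/2$ each and vanishes otherwise. We assume $\sum_jp_{ij}\le z$, and we write $d_i$
for the degree of site $i$. Let $\PP$ be the joint law of $J$ and of two replicas
$\bm s,\bm t$. Put $q_i=s_it_i$, $q=L^{-1}\sum_iq_i$ and $P(q)=\E P_J(q)$. Then
(\ref{eq:pooled}) is the ordinary conditional expectation under $\PP$.

Let $b_i=(s_i-t_i)/2$. We call the sites of $X=\{i:b_i\ne0\}$ \emph{particles}, and $b_i$
their \emph{signs}. Since $q=1-2|X|/L$, conditioning on $q$ fixes the number of particles.
For a permutation $\pi$ of the sites, define $(\pi b)_{\pi i}=b_i$. Finally, let
\begin{equation}
W_k=\cosh(2k\beta)-1\,,\qquad
U_k(b)=\sum_{i<j}\log(1+W_kp_{ij})\,\bm 1\{|b_i-b_j|=k\}\,.
\end{equation}

\begin{lemma}\label{lem:gas}
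There is a constant $C(\beta,z)$ such that, with $\delta=C(\beta,z)e^{-2\beta h}$,
\begin{equation}
\log\PP(b)=-2\beta h|X|+U_1(b)+U_2(b)+V(b)\,,\qquad |V|\le\delta L\,.
\label{eq:gas}
\end{equation}
Reversing the sign of one particle changes $V$ by at most $\delta$, and
$|V(\pi b)-V(b)|\le\delta\sum_{i<j}|p_{\pi i,\pi j}-p_{ij}|$.
\end{lemma}

\begin{proof}
Let $Z=\sum_{\bm\sigma}e^{-\beta[\mathcal H(\bm\sigma)-\mathcal H(1,\dots,1)]}\ge1$. Let $Y$
be the same sum at inverse temperature $2\beta$, for the system with the sites of $X$
removed, and put $F=Y/Z^2$. The combination $s_is_j+t_it_j-2$ equals $-2|b_i-b_j|$ if $i$ or
$j$ lies in $X$, and $2(s_is_j-1)$ otherwise. So the probability of $b$ in the sample $J$ is
\[
F\,\exp\Big(-2\beta h|X|-2\beta\sum_{i<j}J_{ij}|b_i-b_j|\Big).
\]
Averaging gives (\ref{eq:gas}) with $V=\log\E_\nu F$, where under $\nu$ the couplings are
independent and
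\[
\nu_{ij}(\pm1)=\frac{p_{ij}\,e^{\mp2\beta|b_i-b_j|}}{2\,(1+W_{|b_i-b_j|}\,p_{ij})}\,.
\]

Keep $X$ fixed. Regard $V$ as a function of the numbers $\nu_{ij}(\pm1)$, on the convex set
where all mean degrees are at most $K=ze^{4\beta}$. It suffices to bound each partial
derivative by $Ce^{-2\beta h}$. Indeed, $|V|\le2Le^{-2\beta h}$ when there are no bonds, a
sign reversal moves $\nu$ by at most $2K$ in $\ell^1$, and replacing $b$ by $\pi b$ amounts
to replacing $p_{ij}$ by $p_{\pi i,\pi j}$.

Let $F^\pm$ and $F^0$ be the values of $F$ with $J_{ij}$ set to $\pm1$ and to $0$. The
derivative is $\E_\nu[F^\pm-F^0]/\E_\nu F$. Adding the bond multiplies $Z$ by
$1+(e^{\mp2\beta}-1)\langle\bm1\{\sigma_i\neq\sigma_j\}\rangle$. It acts on $Y$ in the same
way at $2\beta$, or not at all. At both temperatures the probability of $\sigma_i=-1$ is at
most $e^{2\beta(d_i-h)}$. Hence one bond changes $\log F$ by at most $8\beta$, and
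\[
|F^\pm-F^0|\le Ce^{-2\beta h}\,(e^{2\beta d_i}+e^{2\beta d_j})\,F\,.
\]
Erasing all the bonds at $i$ changes $\log F$ by at most $8\beta d_i$ and leaves a variable
independent of $d_i$. Therefore
\[
\frac{\E_\nu[Fe^{2\beta d_i}]}{\E_\nu F}\le
\frac{\E_\nu e^{10\beta d_i}}{\E_\nu e^{-8\beta d_i}}\le\exp(Ke^{10\beta}+8\beta K)\,.
\qedhere
\]
\end{proof}

\subsection{The Viana-Bray model in a strong field}

The Viana-Bray model \cite{VB} has $p_{ij}=z/L$. At particle density $x$, both $U_2$ and the
entropy are largest when the two signs are equally frequent. Since $W_2=2W_1^2+4W_1$, we
then have
\[
(U_1+U_2)/L\;\to\; zW_1x(1-x)+\tfrac14zW_2x^2=zW_1x+\tfrac12zW_1^2x^2\,.
\]
Now $W_1=2\sinh^2\beta$ and $x=(1-q)/2$. By Lemma~\ref{lem:gas}, $-L^{-1}\log P(q)$ is
within $\delta+o(1)$ of
\begin{equation}
\frac{1+q}2\log\frac{1+q}2+\frac{1-q}2\log\frac{1-q}2-\frac{z\sinh^4\beta}{2}(1-q)^2
+\Big(\beta h-z\sinh^2\beta-\frac{\log2}2\Big)(1-q)\,.
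\end{equation}
This is a Curie-Weiss free energy. It is non-convex exactly when $z\sinh^4\beta>1$, which
for $z=6$ means $T<1.66\ldots$. In that case, for $h$ large, $P(q)$ has no convex rate
function. The attraction has a simple origin: one antiferromagnetic bond can help to
reverse one of its ends in the first replica and the other end in the second.

\subsection{The spherical model in a weak field}

Non-convexity does not require a strong field. Take $\sigma\in\mathbb R^L$ with
$|\sigma|^2=L$ and weight $\exp\beta(\frac12\sigma\cdot J\sigma+h\,g\cdot\sigma)$. Here $J$
is a GOE matrix with limiting spectrum $[-2,2]$, and $g$ is an independent standard Gaussian
vector. Typical samples were studied in Ref.~\cite{BCLW}. The scale $Lh^6$ below is known
from the counting of stationary points \cite{FLD}, and the role of a detached eigenvalue in
annealed averages is discussed in Ref.~\cite{FK}.

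\begin{proposition}\label{prop:sph}
Let $T<1$ and $q_0=1-T$. There is $c>0$ with the following property. For every $\eps>0$ and
$u\in(-q_0,q_0)$, if $h>0$ is small enough and then $L$ is large enough,
\begin{equation}
\PP(|q-q_0|>\eps)\le e^{-ch^6L}\,,\qquad
\PP(|q-u|<\eps)\ge e^{-h^6L/(q_0+u)^3}\,.
\label{eq:sph}
\end{equation}
Consequently, for all small $h>0$, $P(q)$ has no convex rate function.
\end{proposition}

\begin{proof}
We use two facts. The empirical spectral measure leaves any neighborhood of the semicircle
law with probability exponentially small in $L^2$ \cite{BG}. The two largest eigenvalues
obey a large deviation principle at speed $L$, with rate $\mathcal J(x_1)+\mathcal J(x_2)$ on
$x_1\ge x_2\ge2$, where
$\mathcal J(x)=\frac12\int_2^x\sqrt{y^2-4}\,dy\sim\frac23(x-2)^{3/2}$ \cite{BDG,BGM}. Write
$G(x)=(x-\sqrt{x^2-4})/2$ for the Stieltjes transform of the semicircle law.

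\emph{Upper bound.} Fix a small $\alpha>0$. Outside an event of probability $e^{-2ch^6L}$,
the spectral measure is as close to the semicircle law as we wish, $\|J\|\le3$,
$|g|^2\le2L$ and $x_1\le2+\alpha h^4$. By a chi-square bound we may also require that the
projection of $g$ on the eigenvalues above $2-\alpha h^4$ has squared norm at least
$c_1\alpha^{3/2}h^6L$, where $c_1$ is an absolute constant.

For $\zeta>x_1$, the Gibbs measure is the Gaussian measure with mean
$\bm m=h(\zeta-J)^{-1}g$ and covariance $T(\zeta-J)^{-1}$, conditioned on the sphere. Choose
$\zeta$ so that
\[
|\bm m|^2+T\,{\rm tr}(\zeta-J)^{-1}=L\,.
\]
At $\zeta=2+2\alpha h^4$ we have $|\bm m|^2\ge c_1L/(9\sqrt\alpha)>L$. At $\zeta=2+\sqrt h$
the left side is at most $(8h+T)L<L$. So the solution lies in between, and it satisfies
$|\bm m|^2/L=q_0+O(h^{1/4})$.

The covariance has norm at most $1/(\alpha h^4)$. Hence the shell
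$\big||\sigma|^2-L\big|\le L^{2/3}$ has Gaussian probability tending to one. Radial
projection from the shell to the sphere changes the log-density by $o(L)$ and overlaps by
$o(1)$. It therefore suffices to consider two Gaussian replicas in the shell. Write
$\sigma\cdot\sigma'-|\bm m|^2=(\sigma-\bm m)\cdot\sigma'+\bm m\cdot(\sigma'-\bm m)$.
Gaussian tails show that this exceeds $\eps L/2$ in modulus with probability at most
$4e^{-c'\eps^2h^4L}$. For small $h$ this is negligible compared with $e^{-2ch^6L}$.

\emph{Lower bound.} Let $x=2+h^4/(q_0+u)^2$. Require that $x_1$ be close to $x$, that $x_2$
be close to $2$, and that the rest of the spectrum and $g$ be typical. The rate of this
event is at most $\mathcal J(x)\sim\frac23h^6/(q_0+u)^3$. Let $v$ be the top eigenvector and
write $\sigma=yv+\sigma^\perp$. Removing the component of $g$ along $v$ changes all Gibbs
probabilities by a factor $e^{o(L)}$.

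After this removal the sign of $y$ is uniform. The law of $\sigma^\perp$ is the above
Gaussian measure on $v^\perp$, with $\zeta=x_1$, reweighted on the ball by
$(L-|\sigma^\perp|^2)^{-1/2}$. As $h\to0$,
\[
|\bm m|^2/L\simeq-h^2G'(x)\to(q_0+u)/2\,.
\]
Thus $|\sigma^\perp|^2/L$ concentrates exponentially, under the Gaussian measure, near
$T+(q_0+u)/2<1$. The reweighting does not affect this: its singularity is integrable in the
radius, and the log-density varies by $o(L)$ across a thin shell. So $y^2/L$ is close to
$(q_0-u)/2$. Two replicas with opposite signs of $y$ have overlap close to
$(q_0+u)/2-(q_0-u)/2=u$.

Finally, a rate function would vanish within $\eps$ of $q_0$, and would be at most
$h^6/q_0^3$ somewhere within $\eps$ of $0$. If it were convex, its value at $q_0-2\eps$
would be $O(\eps h^6)$. By (\ref{eq:sph}) this value is at least $ch^6$, a contradiction for
small $\eps$.
\end{proof}

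In a system with a spatial structure, one expects a non-convex mean-field rate function to
be replaced by a Maxwell construction. We now prove that this happens in the chain.

\section{Phase separation in a finite-dimensional spin glass conditioned on the overlap}
\label{sec:1d}

\subsection{Model and results}

On the open chain $\{1,\dots,L\}$ let
\begin{equation}
p_{ij}=a|i-j|^{-\rho}\,,\qquad 0<a<1\,,\qquad z=2a\sum_{r\ge1}r^{-\rho}\,.
\end{equation}
This includes the choices $z=6$ and $\rho=1.2,\,1.4$ of Ref.~\cite{source}. With
$\kmin=2\pi/L$, the conditioned susceptibility is
\begin{equation}
\chi(q)=\frac1L\,\E\Big[\,\Big|\sum_je^{\mathrm i\kmin j}\,(q_j-\E q_j)\Big|^2\;\Big|\;q\Big]\,.
\label{eq:chi}
\end{equation}
Subtracting the unconditioned mean only removes an effect of the ends, and would change
nothing on a ring. We write $\chi_J(q)$ when the conditional average is taken in a single
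sample. We show below that the rate function $I(q)=-\lim L^{-1}\log P(q)$ always exists.

\begin{theorem}\label{thm:main}
Fix $1<\rho<2$, $0<a<1$ and $0<\gamma<1$. There are $\beta_0$ and a function $h_0$ such that
the following holds for $\beta\ge\beta_0$ and $h\ge h_0(\beta)$.
\begin{enumerate}
\item[(a)] The model is paramagnetic. The overlap converges in probability to a constant
$\qea$. Both $L^{-1}\sum_{ij}\E|\langle s_is_j\rangle-\langle s_i\rangle\langle s_j\rangle|$
and $\sum_qP(q)\chi(q)$ are bounded in $L$.
\item[(b)] There is $c>0$ such that, for large $L$ and conditionally on any attainable $q$,
the set $\{i:s_i\ne t_i\}$ differs from an interval in at most $\gamma L$ sites, with
probability at least $1-e^{-cL^{2-\rho}}$. Moreover
\begin{equation}
\Big|\frac{\chi(q)}L-\frac4{\pi^2}\cos^2\frac{\pi q}2\Big|\le\gamma\,.
\label{eq:cos}
\end{equation}
\item[(c)] The function $I$ is affine, with negative slope, on a maximal interval containing
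$[-1+\gamma,1-\gamma]$. The right end $q_s$ of this interval satisfies $q_s<\qea$, and
$\chi(q)=o(L)$ if $q\to q_s$ as $L\to\infty$.
\item[(d)] Conditionally on any attainable $q\le1-\gamma$, with probability tending to one
the sample has more than $zL$ bonds, which is twice the typical number.
\end{enumerate}
\end{theorem}

The theorem applies in particular when $z<1$. In that case it should be compared with the
next result, which concerns the ensemble in which $p_d^*$ is defined.

\begin{theorem}\label{thm:typ}
Let $\rho>1$ and $z<1$. For all $T>0$ and $h\ge0$, $-L^{-1}\log P_J(q)$ converges in
probability to a function that is smooth and strictly convex on $(-1,1)$. If $q$ converges
to a point of $(-1,1)$, then $\chi_J(q)/L\to0$ in probability.
\end{theorem}

\subsection{The rate function}

\begin{proposition}\label{prop:rate}
Let $\rho>1$, $T>0$ and $h\ge0$. Then $-L^{-1}\log P(q)$ converges uniformly to a continuous
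convex function $I$, which is differentiable on $(-1,1)$. Suppose that $q$ tends to a point
that is not interior to an interval where $I$ is affine. Then, conditionally on $q$, the
overlap of every macroscopic interval tends in probability to that point. If $\rho>2$, then
$I$ is strictly convex.
\end{proposition}

Thus phase separation requires an exponential tail of $P(q)$, and it never occurs for
$\rho>2$.

\begin{proof}
Cut the chain into pieces by erasing the bonds between them, and let $n$ be the number of
erased bonds. The Gibbs probability of $(\bm s,\bm t)$ changes by a factor between
$e^{-4\beta n}$ and $e^{4\beta n}$, and $n$ is independent of the other bonds. Hence
\begin{equation}
|\log\PP(\bm s,\bm t)-\log\PP^{\rm cut}(\bm s,\bm t)|\le e^{4\beta}\,\E n\,.
\label{eq:cut}
\end{equation}
For pieces of length $\ell$, $\limsup_L\E n/L$ tends to zero as $\ell\to\infty$. For a fixed
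number of intervals $\E n=o(L)$, and $\E n=O(1)$ if $\rho>2$.

Cutting out one site shows that reversing a spin changes $\PP(\bm s,\bm t)$ by a bounded
factor. So $\PP(|X|=k+1)/\PP(|X|=k)$ is within a bounded factor of $(L-k)/(k+1)$. The
linearly interpolated functions $I_L=-L^{-1}\log P$ are therefore bounded and
equicontinuous. Let $I$ be the limit of $I_\ell$ along a subsequence. Prescribing the
overlap in each piece of length $\ell$ gives, for $0\le\alpha\le1$,
\[
\limsup_L I_L\big(\alpha q+(1-\alpha)q'\big)\le\alpha I(q)+(1-\alpha)I(q')\,.
\]
So the limit is unique and convex. For the overlaps of $K$ equal pieces, (\ref{eq:cut}) gives
\begin{equation}
\PP(q^{(1)},\dots,q^{(K)}|q)=\exp\Big(-L\Big[\frac1K\sum_kI(q^{(k)})-I(q)\Big]+o(L)\Big)\,.
\label{eq:pieces}
\end{equation}
The bracket vanishes only if $I$ is affine on the convex hull of the $q^{(k)}$. This proves
the statement on macroscopic intervals.

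Let $\Lambda_L(\lambda)=\log\E e^{\lambda Lq}$. Then $\Lambda_L/L$ converges to the Legendre
transform $\Lambda$ of $I$. Under the law tilted by $e^{\lambda Lq}$, site $i$ is isolated
with probability at least $\PP(d_i=0)/\E e^{4\beta d_i}\ge c$. Given $J$, an isolated site
is independent of all the others. So $\Lambda_L''/L$ is bounded below by a positive constant
on compact sets. Hence $\Lambda$ is strictly convex and $I$ is differentiable.

For $\rho>2$ we use an argument familiar from quasi-Bernoulli measures \cite{Heurteaux}. By
(\ref{eq:cut}), $\Lambda_L$ is additive in $L$ up to a constant, so
$|\Lambda_L-L\Lambda|\le C$. Suppose that $I$ has slope $\lambda$ on a maximal interval
$[q_-,q_+]$ with $q_-<q_+$. The tilted law concentrates on this interval, and under it the
mean of $e^{\xi q}$ is at least $e^{\xi q_\pm-2C}$ for all real $\xi$. Letting
$\xi\to\pm\infty$, we see that every limit law has mass at least $e^{-2C}$ at each end.
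Cutting the chain in two parts of arbitrary proportions then gives a mass bounded below at
every point of $[q_-,q_+]$. This is impossible.
\end{proof}

A ring and an open chain become identical when both are cut into two halves. So they have
the same $I$, and the exponential tail of Theorem~\ref{thm:main}(c) also occurs with
periodic boundary conditions.

\subsection{The paramagnetic phase and the typical samples}

\begin{lemma}\label{lem:para}
Suppose that $z<1$, or that $h$ is large given $\beta$ and $z$. Then the conclusions of
Theorem~\ref{thm:main}(a) hold, $0\le\qea<1$, and
$\sum_je^{\mathrm i\kmin j}\,\E q_j=o(L)$.
\end{lemma}

\begin{proof}
Given $J$, declare each site $j$ open independently with probability
$\min(1,e^{2\beta(d_j-h)})$. This number bounds the variation distance between any two
conditional laws of $s_j$. Let $\cC_i$ consist of $i$ and of the sites that can be reached
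from $i$ through open sites. By disagreement percolation \cite{vdBM}, the Gibbs measures
with two different values of the spins on a set $A$ can be coupled so that their
disagreements are stochastically contained in $\bigcup_{i\in A}\cC_i$.

Given that a tree with $k$ edges is present, its $k$ sites other than the root are all open
with probability at most $\kappa^k$, where $\kappa=\exp(-2\beta h+4\beta+ze^{4\beta})$. The
expected number of such trees rooted at $i$ is at most $(4z)^k$. So $|\cC_i|$ has bounded
moments when $h$ is large. For $z<1$ the same is true of the whole connected component, by
comparison with a subcritical branching process.

The coupling bounds $\sum_j\E|\langle s_is_j\rangle-\langle s_i\rangle\langle s_j\rangle|$ by
$2\E|\cC_i|$. Hence, for $|c_j|\le1$, the mean thermal variance of $\sum_jc_jq_j$ is $O(L)$.
Erasing a bond $ij$ does not change the law of the other spins given $s_i,s_j$. It therefore
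changes the vector $(\langle q_k\rangle)_k$, in $\ell^1$, by at most four times the
percolation average of $|\cC_i|+|\cC_j|$, computed without that bond. By the Efron-Stein
inequality, the variance of $\sum_jc_j\langle q_j\rangle$ is at most $C\sum p_{ij}=O(L)$.
Thus $q$ has variance $O(1/L)$, and $\sum_qP(q)\chi(q)=O(1)$.

The same estimate shows that cutting changes the profile $(\E q_j)_j$ by at most $C\E n$ in
$\ell^1$. The profile is therefore approximated, in the mean, by $\ell$-periodic profiles
that do not depend on $L$. So its average converges to some $\qea$, and its component at
$\kmin$ is $o(L)$. Finally $\qea\ge0$ because $\langle q_j\rangle=\langle s_j\rangle^2$, and
$\qea<1$ because of the isolated sites.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typ}]
Let $\cC$ be the connected component of the origin in the infinite chain. Its size has all
moments. The Gibbs measure factorizes over components, so the ergodic theorem gives
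\[
\frac1L\log\langle e^{\lambda Lq}\rangle_J\;\to\;
\E\Big[\frac1{|\cC|}\log\big\langle e^{\lambda\sum_{i\in\cC}q_i}\big\rangle_J\Big]\,.
\]
The limit is smooth, its second derivative is positive, and its slope tends to $\pm1$ at
$\pm\infty$. By the G\"artner-Ellis theorem, $P_J$ has a rate function that is smooth and
strictly convex on $(-1,1)$. Since $\sum_id_i^2=O(L)$, reversing $\eps L$ spins changes the
energy by $O(\sqrt\eps L)$. So the rate function also describes each single value of $q$.
Cutting into $K$ pieces erases $o(L)$ bonds, and (\ref{eq:pieces}) holds in a typical sample
with this rate function. By strict convexity all the pieces have overlap close to $q$. Let
$K\to\infty$ and use Lemma~\ref{lem:para}.
\end{proof}

\subsection{Coarse graining}

From now on $1<\rho<2$, $\beta$ is large, and the constants $c,C$ depend only on $a$ and
$\rho$. Put
\[
\phi_k(r)=\log(1+aW_kr^{-\rho})\,,\qquad \phi=\phi_2\,,\qquad \omega=\sum_{r\ge1}\phi(r)\,.
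\]
The function $\phi$ is convex and decreasing, and $\phi(r)\ge r^{-\rho}\phi(1)$ for $r\ge1$.
Comparison with an integral shows that $\sum_r\phi_k(r)$ lies between $cW_k^{1/\rho}$ and
$CW_k^{1/\rho}$. For a kernel $\psi$ and a set $S\subset\{1,\dots,L\}$, define the surface
energy
\begin{equation}
\cE_\psi(S)=\sum_{i\in S,\;j\in\mathbb Z\setminus S}\psi(|i-j|)\,,\qquad \cE=\cE_\phi\,.
\end{equation}
An interval of length $\ell$ has $\cE\le CW_2\ell^{2-\rho}$. We can therefore fix $M\ge1$,
depending only on $a$ and $\rho$, such that
\begin{equation}
m=\lceil MW_2^{1/\rho}\rceil\qquad\text{satisfies}\qquad \cE(\{1,\dots,m\})\le m\omega/50\,.
\label{eq:m}
\end{equation}
Let $\tilde\phi(r)=\phi(r+2m)$ and $\tilde\cE=\cE_{\tilde\phi}\le\cE$.

\begin{lemma}\label{lem:compare}
For every $S$ and $k=1,2$, we have $\cE_{\phi_k}(S)\le C(W_k/W_2)^{1/\rho}\,\tilde\cE(S)$.
\end{lemma}

\begin{proof}
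Let $\Delta(r)=|S\triangle(S+r)|$, so that $\cE_\psi(S)=\sum_{r\ge1}\psi(r)\Delta(r)$. For
$r>m$ we have $\tilde\phi(r)\ge\phi(3r)\ge cW_2r^{-\rho}$, hence
$\phi_k(r)\le C(W_k/W_2)\tilde\phi(r)$. For $r\le m$, average the inequality
$\Delta(r)\le\Delta(r')+\Delta(r+r')$ over $1\le r'\le m$. Since $\phi(4m)\ge c$, this gives
$\Delta(r)\le C\tilde\cE(S)/m$. Now sum against $\phi_k$.
\end{proof}

A \emph{run} of $S$ is a maximal interval of $S$, or of its complement in the chain. These
are the two \emph{types} of runs and of sites. Let $u(i)$ be the sum of $\phi(|i-j|)$ over
the $j\in\mathbb Z$ such that exactly one of $i,j$ lies in $S$. The sum of $u$ over the
sites of either type is at most $\cE(S)$.

The next lemma replaces $X$ by a set whose entropy is controlled by its surface energy.

\begin{lemma}\label{lem:coarse}
Let $0<\eps\le1/10$. To every $X$ one can assign a set $S=S(X)$ such that the set of errors
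$D=S\triangle X$ satisfies
\begin{equation}
|D|\le\eps L\,,\qquad \sum_{i\in D\cap S}u(i)\le\eps\cE(S)\,,\qquad
\sum_{i\in D\setminus S}u(i)\le\eps\cE(S)\,,
\label{eq:errors}
\end{equation}
and the runs $R$ of $S$ satisfy
\begin{equation}
\sum_R\log(2|R|)\le4\log(eL)+\frac{C\,\cE(S)}{\eps\,\phi(1)}\,.
\label{eq:entropy}
\end{equation}
\end{lemma}

\begin{proof}
Let $f(\ell)=\eps(\ell-\sqrt\ell)$, which is increasing for $\ell\ge1$. Call $S$ admissible
if every run $R$ contains at most $f(|R|)$ errors, and if in every initial or final segment
of a run the fraction of errors is at most $\eps$. The set $X$ itself is admissible. Let
$S(X)$ be an admissible set with the fewest runs.

On a run, $u$ is the sum of a decreasing and an increasing nonnegative function. So it is a
positive combination of indicators of initial and final segments. This gives
(\ref{eq:errors}).

Consider two runs $R_1,R_k$ of the same type, both of length at least $\ell$. Let
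$R_2,\dots,R_{k-1}$ be the runs of that type between them, and let $n$ be the number of
sites of the other type between them. We claim that $n>\eps\sqrt\ell/2$. Otherwise, change
the type of these $n$ sites, so that the runs merge into one. Since
$\sqrt x+\sqrt y-\sqrt{x+y}\ge(2-\sqrt2)\sqrt\ell$ for $x,y\ge\ell$, the number of errors in
the new run is at most
\[
\sum_jf(|R_j|)+n\le f\Big(\sum_j|R_j|\Big)\le f\Big(n+\sum_j|R_j|\Big)\,.
\]
An initial segment of the new run either lies in $R_1$ or contains it. In the second case
the margin $\eps\sqrt{|R_1|}\ge n$ pays for the new errors. The same holds for final
segments. So the new set is admissible and has fewer runs, which proves the claim.

Put $n_\ell=\lceil\eps\sqrt\ell/2\rceil\le\min(n,\ell)$. For $j\le n_\ell$, take the $j$-th
of the $n$ sites from the left. Among the $2j-1$ sites immediately to its left, at most $j-1$
share its type. So at this site $u\ge j\phi(2j)\ge\frac14j^{1-\rho}\phi(1)$. The sum over
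$j\le n_\ell$ is at least $\frac18\eps\,\ell^{1-\rho/2}\phi(1)$. Apply this to all
consecutive pairs among the runs of one type with length at least $\ell$. The total number
$K_\ell$ of runs of length at least $\ell$ then obeys
\[
K_\ell\le2+\frac{16\,\cE(S)}{\eps\,\phi(1)\,\ell^{1-\rho/2}}\,.
\]
Since $\sum_R\log(2|R|)\le2\sum_{\ell\le L}K_\ell/\ell$ and $\rho<2$, this gives
(\ref{eq:entropy}).
\end{proof}

\subsection{Gathering the particles}

Given $S$, let $\pi$ be the permutation that maps $S$ onto $\{1,\dots,|S|\}$ and is
increasing both on $S$ and on its complement. For $i<j$ in $S$, put
\[
w_{ij}=\phi(\pi j-\pi i)-\phi(j-i)\ge0\,,
\]
and define $\tilde w_{ij}$ in the same way with $\tilde\phi$. Let
\begin{equation}
\Gamma(S)=\sum_{i<j\in S}\tilde w_{ij}
=\tfrac12\big[\tilde\cE(S)-\tilde\cE(\{1,\dots,|S|\})\big]\,.
\label{eq:Gamma}
\end{equation}
Gathering the particles increases $U_2$ only through pairs of opposite signs. Where one sign
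dominates, we shall gain by redrawing the signs instead. We write $\PP(X)$ for the
probability that the set of particles is $X$.

\begin{lemma}\label{lem:sort}
Suppose that $\beta$ is large given $\eps$, and that $\delta\le\eps/2$. Then for every $X$,
with $S=S(X)$,
\begin{equation}
\log\frac{\PP(\pi X)}{\PP(X)}\ge\frac18\Gamma(S)-10\,\eps\,\cE(S)-m\omega\,.
\label{eq:sort}
\end{equation}
\end{lemma}

\begin{proof}
In this proof $b$ has the conditional law given $X$, and $\E$ averages over the signs. Split
$S$, from left to right, into groups of $m$ sites and a remainder of fewer than $m$ sites.
Let $n(B)$ be the number of particles of the less frequent sign in a group $B$. Call $B$
\emph{defective} if $|B\cap D|>m/50$. Otherwise call it \emph{mixed} if $\E n(B)\ge m/8$,
and \emph{polarized} if not. This classification depends only on $X$. Let $N_p$ be the number
of polarized groups.

Obtain $b'$ from $\pi b$ by replacing the signs in the images of the polarized groups with
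independent fair signs. The Shannon entropies satisfy $H(b')\ge H(b)$. We have
$\log\PP(X)=\E\log\PP(b)+H(b)$, and the Gibbs variational principle gives
$\log\PP(\pi X)\ge\E\log\PP(b')+H(b')$. Hence
\begin{equation}
\log\frac{\PP(\pi X)}{\PP(X)}\ge
\E\log\frac{\PP(b')}{\PP(\pi b)}+\E\log\frac{\PP(\pi b)}{\PP(b)}\,.
\label{eq:split}
\end{equation}
We estimate both terms with Lemma~\ref{lem:gas}.

\emph{Step 1: redrawing the signs.} The image of a polarized group is an interval of length
$m$ with at most $m/50$ empty sites. By (\ref{eq:m}), the sum of $\phi$ over its pairs of
particles is at least $m\omega(1-\frac1{100}-\frac2{50})$. These pairs therefore contribute
at least $0.475\,m\omega$ to $\E U_2(b')$. They contribute at most
$2\omega\,\E n(B)\le0.25\,m\omega$ to $\E U_2(\pi b)$. The pairs leaving the interval lose at
most $0.02\,m\omega$. The term $V$ loses at most $\delta m\le0.05\,m\omega$, and $U_1$ does
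not change. So the first term of (\ref{eq:split}) is at least $N_p\,m\omega/8$.

\emph{Step 2: the losses under $\pi$.} For a decreasing summable kernel $\psi$,
\[
\sum_{i<j}\big|\psi(|\pi j-\pi i|)-\psi(j-i)\big|\le2\,\cE_\psi(S)\,.
\]
Indeed, the sum without absolute values vanishes, and two sites of the same type never move
apart. Since $W_1/W_2\to0$ as $\beta\to\infty$, Lemma~\ref{lem:compare} shows that $U_1$
changes by at most $\eps\cE(S)$. Since $ar^{-\rho}\le\phi(r)$, the term $V$ changes by at
most $2\delta\cE(S)\le\eps\cE(S)$. In $U_2$, the pairs outside $S$ do not lose. A pair with
exactly one site in $S$ can lose only if its other site is in $D\setminus S$. By
(\ref{eq:errors}),
\begin{equation}
\log\frac{\PP(\pi b)}{\PP(b)}\ge
\sum_{i<j\in S}w_{ij}\,\bm1\{b_ib_j=-1\}-3\eps\cE(S)\,.
\label{eq:losses}
\end{equation}

\emph{Step 3: the gain under $\pi$.} We use two properties of $w$. First, for $i\in S$ we
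have $\sum_{j\in S,\,j>i}\phi(\pi j-\pi i)\le\omega=\sum_{j\in\mathbb Z,\,j>i}\phi(j-i)$, and
likewise to the left. Hence
\begin{equation}
\sum_{j:\,j>i}w_{ij}\le u(i)\,,\qquad \sum_{i:\,i<j}w_{ij}\le\min(u(j),\omega)\,.
\label{eq:rows}
\end{equation}
Second, $\phi(r)-\phi(r+r')$ decreases in $r$ and increases in $r'$. Hence, for sites of $S$,
\begin{equation}
\tilde w_{ij}\le w_{ij'}\qquad\text{if}\quad i<j\le j'\quad\text{and}\quad\pi j'-\pi j\le2m\,.
\label{eq:shift}
\end{equation}

Let $B^+$ be the group following a group $B$. Suppose that $B^+$ is mixed, and that $i\in S$
is a particle to its left. At least $n(B^+)$ particles of $B^+$ have sign $-b_i$, so
(\ref{eq:shift}) gives
\[
\E\sum_{j'\in B^+}w_{ij'}\,\bm1\{b_ib_{j'}=-1\}\ge\frac18\sum_{j\in B,\;j>i}\tilde w_{ij}\,.
\]
Summing over $i$ and $B$ recovers $\Gamma(S)/8$, except for four classes of pairs $(i,j)$.
By (\ref{eq:errors}), (\ref{eq:rows}) and (\ref{eq:shift}), they contribute to $\Gamma(S)$ as
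follows.
\begin{itemize}
\item Pairs with $i\in D$ contribute at most $\eps\cE(S)$.
\item Pairs with $j$ in the last group or in the remainder contribute at most $2m\omega$.
\item Pairs with $j\in B$ and $B^+$ polarized contribute at most $N_p\,m\omega$.
\item Pairs with $j\in B$ and $B^+$ defective contribute, for each such $B$, at most
$m\min_{B^+}u\le50\sum_{B^+\cap D}u$. Their total is at most $50\eps\cE(S)$.
\end{itemize}
So the mean of the sum in (\ref{eq:losses}) is at least
$\frac18[\Gamma(S)-51\eps\cE(S)-2m\omega-N_p\,m\omega]$. Step 1 cancels the last term, and
(\ref{eq:sort}) follows.
\end{proof}

\subsection{The droplet and the exponential tail}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from Lemma~\ref{lem:para}. For the rest, we fix $\theta$ much smaller than
$\gamma$, and then choose $\eps$, $\beta$, $h$ and $L$, in this order.

(b) Call $S$ \emph{scattered} if it differs from every interval, including the empty one, in
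more than $\theta L$ sites. Let $k=\lfloor\theta L/4\rfloor$. Between the first $k$ and the
last $k$ elements of a scattered set lie more than $\theta L/2$ sites of its complement. Each
of these $k^2$ pairs has
$\tilde w_{ij}\ge\tilde\phi(L)-\tilde\phi(L+\theta L/2)\ge c\,\theta W_2L^{-\rho}$. Together
with (\ref{eq:Gamma}) and Lemma~\ref{lem:compare}, this gives
\begin{equation}
\Gamma(S)\ge c\,\theta^3W_2L^{2-\rho}\,,\qquad
\cE(S)\le C\big[\Gamma(S)+W_2L^{2-\rho}\big]\le C\theta^{-3}\,\Gamma(S)\,.
\label{eq:scattered}
\end{equation}
Choose $\eps\le\theta$ so that $10\eps\cE(S)\le\Gamma(S)/24$ for all scattered $S$. Then take
$\beta$ so large that Lemma~\ref{lem:sort} applies and the last term of (\ref{eq:entropy}) is
at most $\Gamma(S)/48$. This is possible because $\phi(1)\to\infty$. Finally take $h$ so
large that $\delta\le\eps/2$.

For fixed $S$, the map $X\mapsto\pi X$ is injective and preserves $q$. So, for every
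scattered $S$,
\[
\PP\big(S(X)=S\,\big|\,q\big)\le e^{m\omega-\Gamma(S)/12}
\le e^{m\omega}(eL)^8\,e^{-\Gamma(S)/24}\prod_R(2|R|)^{-2}\,.
\]
A set is determined by the type of its first run and by the lengths of its runs. Hence the
products sum to at most $2\sum_{n\ge1}(\pi^2/24)^n<2$. By (\ref{eq:scattered}), for large $L$
the set $S(X)$ is scattered with conditional probability at most $e^{-c\theta^3L^{2-\rho}}$,
uniformly in $q$.

Otherwise $X$ differs from an interval in at most $2\theta L$ sites, and from an interval of
length $|X|$ in at most $4\theta L$ sites. In that case
\[
\Big|\sum_je^{\mathrm i\kmin j}q_j\Big|=2\Big|\sum_{j\in X}e^{\mathrm i\kmin j}\Big|
=\frac{2L}\pi\sin\frac{\pi|X|}L+O(\theta L)\,.
\]
Since $|X|/L=(1-q)/2$, this and Lemma~\ref{lem:para} give (\ref{eq:cos}).

(c) Let $L$ be a multiple of $4$, and condition on $q=0$. An interval of length $L/2$
contains one of the four quarters of the chain and misses another. So, with probability
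tending to one, some quarter has overlap at most $-1+32\theta$ and another has overlap at
least $1-32\theta$. By (\ref{eq:pieces}) with $K=4$, the function $I$ is affine between these
two values.

Lemma~\ref{lem:gas} bounds $|I(q)-\beta h(1-q)|$ uniformly in $h$, so the slope is negative
for large $h$. On the other hand, $I\ge0$ vanishes at $\qea\in[0,1)$, where it is
differentiable. Hence $I'(\qea)=0$ and $q_s<\qea$. By maximality, $q_s$ is not interior to an
interval where $I$ is affine. Proposition~\ref{prop:rate} and Lemma~\ref{lem:para} then give
$\chi=o(L)$ at $q_s$.

(d) Since $Z\ge1$, the samples with at most $zL$ bonds contribute at most
$4^Le^{4\beta zL}e^{-2\beta h|X|}$ to $P(q)$. An interval of $|X|$ particles with fair random
signs has $\E U_2=\omega|X|/2-o(L)$. So Lemma~\ref{lem:gas} gives
$P(q)\ge e^{\omega|X|/2-L}e^{-2\beta h|X|}$. Now $|X|\ge\gamma L/2$, and $\omega$ grows
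exponentially with $\beta$. For large $\beta$ the ratio is exponentially small in $L$.
\end{proof}

\section{Conclusions}

We have studied the ensemble obtained by pooling the measurements of all samples and then
conditioning on the overlap. In two mean-field models, one in a strong field and one in a
weak field, the averaged overlap distribution has no convex rate function. In the open long
range chain, at low temperature and in a sufficiently strong field, the conditioned system
separates into a region where the replicas agree and a region where they differ. The
exponential tail of $P(q)$, the dominance of rare samples and the growth of $\chi(q)$ with
the volume then occur together.

For $z<1$, Theorems~\ref{thm:main} and \ref{thm:typ} hold at the same parameters. So a
transition in the pooled susceptibility need not correspond to any transition of two
constrained replicas in a typical sample. This does not contradict the estimates of the dAT
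line in Ref.~\cite{source}. They rest on the threshold lying below $\qea$ in the paramagnetic
phase, and the onset $q_s$ of phase separation has this property too.

We have not determined which mechanism operates at the simulated fields, $h\le0.3$. This can
be tested on the stored configurations, by computing the distribution of the overlap in a
macroscopic window at fixed total overlap. For a droplet one expects two peaks, whose weights
change with $q$ while their positions do not.

\end{document}
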